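\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\FF}{\mathbb F}
\newcommand{\cH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}

\title[Uniqueness without stability]{Heppes' theorem in higher dimensions: uniqueness without stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how Heppes' theorem and its quantitative form depend on the dimension. Projections onto an arrangement of hyperplanes determine every probability measure with fewer atoms than half the number of regions. Among simplicial arrangements, this bound is sharp exactly for linear images of reflection arrangements. Thus any $m$ hyperplanes in general position in $\RR^d$ determine on the order of $m^{d-1}$ atoms. For every $d\ge3$, however, stability in total variation can fail at a smaller power of $m$. In $\RR^3$ we find the exact exponent: uniqueness holds up to $\binom m2$ atoms, but stability is guaranteed only up to $m^{1+o(1)}$.
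\end{abstract}

\keywords{Behrend construction, Discrete tomography, Heppes theorem, Hyperplane arrangement, Testing, Total variation}

\maketitle

\section{Introduction}

In many problems of statistics and imaging, a distribution is accessible only through finitely many projections. One then wants the projections to determine the distribution, and one wants them to do so stably. We ask how many atoms each of these two requirements allows.

The Cram\'er--Wold theorem \cite{CW} recovers a probability measure from its projections onto all lines. R\'enyi \cite{Re} and Heppes \cite{He} showed that $k+1$ projections are enough for a measure with $k$ atoms. The following quantitative form is due to Fraiman, Moreno and Ransford \cite[Theorem~2.1]{FMR}. Here $P_H$ is the image of $P$ under orthogonal projection onto $H$, and $d_{TV}$ is the total variation distance.

\begin{theorem}\label{T:FMR}
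Suppose that $H_1,\dots,H_{k+1}$ are subspaces of $\RR^d$ whose orthogonal complements meet pairwise in $\{0\}$. If $P,Q$ are Borel probability measures and $Q$ is supported on at most $k$ points, then
\[
d_{TV}(P,Q)\le\sum_{j=1}^{k+1}d_{TV}(P_{H_j},Q_{H_j}).
\]
\end{theorem}

It is observed in \cite{FMR} that the dimension does not enter Heppes' theorem, and that an example of R\'enyi rules out using fewer subspaces. But that example, the alternate vertices of a regular polygon, is planar. Suppose instead that we project onto $m$ hyperplanes of $\RR^d$ in \emph{general position}, meaning that any $d$ of their normals are linearly independent. Does the dimension now help? If so, does it help the quantitative theorem as much as the qualitative one?

We show that the answers are yes and no. Any arrangement of hyperplanes with $r$ regions determines all measures with fewer than $r/2$ atoms (Theorem~\ref{T:regions}). In general position, $r/2\sim m^{d-1}/(d-1)!$. R\'enyi's polygon is one of a family of extremal examples, which we classify in the simplicial case (Theorem~\ref{T:extremal}). Theorem~\ref{T:FMR} extends, with a bounded constant, to the order of $m^{\lfloor d/2\rfloor}$ atoms (Theorem~\ref{T:stable}).

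Our main result, Theorem~\ref{T:main}, is that for no $d\ge3$ does stability extend as far as uniqueness. For instance, let $1<\alpha<2$. For large $m$ there are $m$ planes in general position in $\RR^3$, and two measures with at most $m^\alpha$ atoms, such that
\begin{itemize}
\item each measure is determined by its $m$ projections;
\item the two measures have disjoint supports;
\item corresponding projections are within $2^{-m^{c}}$ in total variation, where $c=c(\alpha)>0$.
\end{itemize}
For $\alpha<1$, by contrast, the projections retain on average almost all of the total variation distance.

Uniqueness has been much studied in discrete tomography, where pairs of sets with equal projections are called switching components; see \cite{Ga,Gh}. Alpers and Larman \cite{AL} constructed such pairs of polynomial size. Alpers \cite{Al} recently proved that any $m$ lattice directions determine lattice sets of up to $(1/9-o(1))m^2$ points. His bound needs no general position, but it is arithmetic and its exponent does not grow with $d$. For almost every choice of directions, superpolynomially many points are determined \cite{MPS,LS}. Our concern is with what holds for every choice. Alpers and Gritzmann \cite{AG} proved that reconstruction from three or more fixed lattice directions is unstable as the number $k$ of points tends to infinity, with a relative error of order $1/k$ in the data. Our errors are smaller than any power of $1/k$, and they occur for sizes at which every measure is determined.

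Section~\ref{S:variants} contains the positive results, and Section~\ref{S:unstable} the unstable examples. Consequences for testing are drawn in Section~\ref{S:test}. Section~\ref{S:concl} lists what remains open.

\section{Some higher-dimensional variants of Heppes' theorem}\label{S:variants}

Throughout, $d\ge2$, $P$ is an arbitrary Borel probability measure on $\RR^d$, and $Q$ is a finitely supported one. Recall that $d_{TV}(P,Q):=\sup_A|P(A)-Q(A)|$. Given subspaces $H_1,\dots,H_m$, we write
\[
L_j:=H_j^\perp,\qquad \eps_j:=d_{TV}(P_{H_j},Q_{H_j}).
\]
Let $\nu=\nu_+-\nu_-$ be the Jordan decomposition of $\nu:=P-Q$. Both parts have mass $d_{TV}(P,Q)$. The measure $\nu_-$ is carried by the finite set
\[
B:=\{x:P(\{x\})<Q(\{x\})\},
\]
and $\nu_+(B)=0$. If a Borel set $A$ is a union of translates of $L_j$, then $|\nu(A)|\le\eps_j$.

\subsection{A Heppes theorem for arrangements of hyperplanes}\

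An \emph{arrangement} is a set $\cH=\{H_1,\dots,H_m\}$ of $m\ge2$ distinct hyperplanes through the origin. Its \emph{regions} are the components of $\RR^d\setminus\bigcup_jH_j$, and $r(\cH)$ denotes their number. Since $r(\cH)\ge2m$, the next result contains Heppes' theorem for hyperplanes.

\begin{theorem}\label{T:regions}
Let $\cH$ be an arrangement, and let $Q$ have at most $k$ atoms, where $2k<r(\cH)$. Then, for every $P$,
\[
d_{TV}(P,Q)\le m^k\sum_{j=1}^m\eps_j .
\]
In particular, if $P_{H_j}=Q_{H_j}$ for all $j$, then $P=Q$.
\end{theorem}

We need two lemmas. In the plane, the first is a familiar convex hull argument; see for example the proof of \cite[Theorem~2.2]{AL}. For the support of a lattice switching component, it can also be obtained by taking Newton polytopes in the factorization theorem of Hajdu and Tijdeman \cite{HT}.

\begin{lemma}\label{L:hull}
Let $S$ be a nonempty finite set such that, for all $x\in S$ and all $j$, the line $x+L_j$ contains a second point of $S$. Then $\conv S$ has at least $r(\cH)$ vertices. If it has exactly $r(\cH)$, then the interiors of its normal cones at the vertices are the regions of $\cH$.
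\end{lemma}

\begin{proof}
For each vertex $x$, let
\[
N_x:=\{w:\langle w,x\rangle>\langle w,y\rangle\text{ for all }y\in S\setminus\{x\}\}.
\]
These sets are nonempty, open and convex, and their union is dense in $\RR^d$. A vector $w\in H_j$ is constant, as a linear functional, on $x+L_j$, so $w\notin N_x$. Hence each $N_x$ lies in a single region, and each region contains some $N_x$. If a region contains only one $N_x$, then $N_x$ is a dense open convex subset of it, and so equals it.
\end{proof}

For a finite set $A$, put $A^*:=\bigcap_j(A+L_j)$. This set contains $A$, and it is finite because $m\ge2$.

\begin{lemma}\label{L:exposed}
If $0<2|A|<r(\cH)$, then there exist $b\in A$ and $j$ such that $(b+L_j)\cap A^*\subset A$.
\end{lemma}

\begin{proof}
Suppose not. Every line $x+L_j$ with $x\in A^*$ then contains both a point of $A$ and a point of $A^*\setminus A$. By Lemma~\ref{L:hull}, $\conv A^*$ has at least $r(\cH)$ vertices. They all lie on the lines $b+L_1$ with $b\in A$, and a line contains at most two vertices of a convex polytope. Thus $r(\cH)\le2|A|$, a contradiction.
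\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:regions}]
We remove the points of $B$ one at a time. Let $B_i$ be the set remaining after $i$ steps, and put $s_i:=\nu_-(B\setminus B_i)$ and $\eps:=\sum_j\eps_j$. If $B_i\ne\emptyset$, apply Lemma~\ref{L:exposed} to $B_i$ to obtain a line $\ell=b+L_j$, and remove $b$.

For $l\ne j$, let $E_l:=\RR^d\setminus(B_i+L_l)$. This is a union of translates of $L_l$ that misses $B_i$, so
\[
\nu_+(E_l)\le\nu_-(E_l)+\eps_l\le s_i+\eps_l .
\]
Every point of $\ell\setminus B_i$ lies outside $B_i^*$, and hence in some $E_l$ with $l\ne j$. As $\nu_+(B_i)=0$, we get
\[
\nu_-(\{b\})\le\nu_-(\ell)\le\eps_j+\nu_+(\ell)\le\eps_j+\sum_{l\ne j}(s_i+\eps_l)=(m-1)s_i+\eps .
\]
Therefore $s_{i+1}\le ms_i+\eps$. Since $s_0=0$ and $|B|\le k$,
\[
d_{TV}(P,Q)=s_{|B|}\le(1+m+\dots+m^{k-1})\eps\le m^k\eps. \qedhere
\]
\end{proof}

\textbf{Two illustrations of Theorem~\ref{T:regions}.}
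For $m$ hyperplanes in general position, Schl\"afli's classical formula gives
\begin{equation}\label{E:schlafli}
\frac{r(\cH)}2=\sum_{i=0}^{d-1}\binom{m-1}{i}.
\end{equation}
In $\RR^3$ this equals $\binom m2+1$. So any $46$ planes in general position determine every measure with $1000$ atoms, where Heppes' theorem asks for $1001$.

For the $d$ coordinate hyperplanes, the projections are the marginals that omit one variable, and $r(\cH)=2^d$. We recover the known fact (see \cite{Ka}) that these marginals determine a multivariate Bernoulli distribution with fewer than $2^{d-1}$ atoms.

\subsection{The extremal arrangements}\

Call $\cH$ \emph{extremal} if some $Q$ with $r(\cH)/2$ atoms is not determined by its projections. This property is preserved by invertible linear maps: if $\cH$ is moved by $T$, push the measures forward by $(T^{\top})^{-1}$. A \emph{reflection arrangement} is the set of mirrors of a finite reflection group. An arrangement is \emph{simplicial} if the closure of each region is a cone generated by $d$ linearly independent vectors.

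\begin{theorem}\label{T:extremal}
\begin{enumerate}[\upshape(i)]
\item Reflection arrangements are extremal. So are the arrangements of $d+1$ hyperplanes in general position.
\item Every simplicial extremal arrangement is a linear image of a reflection arrangement.
\end{enumerate}
\end{theorem}

The dihedral case of (i) is R\'enyi's example, and polyhedral examples of the same kind appear in \cite{Ga}. For sets in the plane, (ii) goes back to Bianchi and Longinetti \cite{BL}.

\begin{proof}[Proof of (i)]
Let $W$ be a finite reflection group with mirrors $\cH$, so that $|W|=r(\cH)$. Take a point $x$ on no mirror. Let $P$ and $Q$ be uniform on the points $wx$ with $\det w=1$ and $\det w=-1$ respectively. The reflection in $H_j$ exchanges $P$ and $Q$, and does not change projections onto $H_j$.

For $d+1$ hyperplanes in general position, choose nonzero $v_j\in L_j$ with $\sum_jv_j=0$. The convolution of the measures $\delta_0-\delta_{v_j}$ has zero projection onto every $H_j$. The sums $\sum_{j\in I}v_j$ are distinct, except that the empty and the full sum coincide. Whether these two terms cancel or add, there are $2^d-1$ positive atoms, and this is $r(\cH)/2$ by \eqref{E:schlafli}. Take for $Q$ and $P$ the normalized positive and negative parts.
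\end{proof}

\begin{proof}[Proof of (ii)]
Write $r:=r(\cH)$. Let $P\ne Q$ have the same projections, where $Q$ has $r/2$ atoms. Then $\nu_+$ is carried by $B^*$, so $\nu$ has a finite support $S$. Every line $x+L_j$ with $x\in S$ contains atoms of both signs. By Lemma~\ref{L:hull}, $K:=\conv S$ has at least $r$ vertices. For each $j$, they lie on at most $|B|\le r/2$ lines parallel to $L_j$. So there are exactly $r$ vertices, and each such line through a vertex contains exactly two. By the same lemma, $K$ is a simple polytope whose edge directions are precisely the $L_j$.

If $e$ is an edge vector and $y$ is a vertex, let $\sigma_e(y)$ be the other vertex on $y+\RR e$. This line meets $K$ in the segment $[y,\sigma_e(y)]$. Two consequences follow.
\begin{enumerate}[(a)]
\item A face parallel to $e$ has its vertices paired off by $\sigma_e$.
\item A face not parallel to $e$ can meet $y+\RR e$ only at a vertex.
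\end{enumerate}

Let $e,f$ be distinct edge vectors leaving a vertex $x$, and put $x':=x+e$. They span a polygonal face. Follow its boundary away from the edge $[x,x']$, once from $x$ and once from $x'$. By (a), the first vertices reached on these two paths are congruent modulo $\RR e$, and so are the second ones. In particular, the other edge vector of the polygon at $x'$ has the form
\[
f'=f+c_x(e,f)\,e,
\]
and $\sigma_e(x+f)=x+f+(1+c_x(e,f))e$, with $1+c_x(e,f)>0$. Put also $e':=-e$. Then $f\mapsto f'$ is a bijection from the edge vectors at $x$ to those at $x'$. We claim that, for all distinct edge vectors $f,g$ at $x$,
\begin{equation}\label{E:cartan}
c_{x'}(f',g')=c_x(f,g).
\end{equation}

If $f=e$, this holds because $g=g'+c_x(e,g)e'$. Suppose that $f\ne e$. Write $c:=c_x(f,g)$ and $c':=c_{x'}(f',g')$, and consider the vertices
\[
y:=x+g+(1+c)f,\qquad y':=x'+g'+(1+c')f'.
\]
Note that $x',f',g'$ are congruent to $x,f,g$ modulo $\RR e$. If $g=e$, then $y$ and $y'$ are the second vertices on the two paths above, whence $c=c'$. If $g\ne e$, then the face at $x'$ spanned by $f',g'$ is not parallel to $e$. Were $c<c'$, the line $y+\RR e$ would meet this face strictly between the vertices $x'+g'$ and $y'$, contrary to (b). The case $c>c'$ is symmetric. This proves \eqref{E:cartan}.

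Call a vertex with an ordering of its edge vectors a \emph{frame} $(x;e_1,\dots,e_d)$. Put $c_{il}:=c_x(e_i,e_l)$ for $i\ne l$, and $c_{ii}:=-2$. A step along the $i$-th edge produces the frame
\[
(x+e_i;\ e_1+c_{i1}e_i,\dots,e_d+c_{id}e_i).
\]
By \eqref{E:cartan}, the matrix $(c_{il})$ is unchanged by steps. The affine map taking the first frame to the second is
\[
R:\ x+\sum_lt_le_l\ \longmapsto\ x+\sum_lt_le_l+\Bigl(1+\sum_lc_{il}t_l\Bigr)e_i ,
\]
which is a reflection along $e_i$. Since steps are given by fixed linear formulas, $R$ takes the frame reached from the first by any sequence of steps to the frame reached from the second by the same sequence. The graph of $K$ is connected, so $R$ permutes the vertices.

Thus $K$ is invariant under an affine reflection along each $L_j$. The linear parts of these reflections generate a finite group that permutes the $L_j$. After a linear change of variables this group is orthogonal. The arrangement is then invariant under the orthogonal reflection in each of its members, so it is a reflection arrangement.
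\end{proof}

\subsection{A quantitative Heppes theorem for independent kernels}\

The constant in Theorem~\ref{T:regions} is very large. For smaller $k$ we have a bounded one, and the subspaces may be of any dimension. The case $t=1$, $m=k+1$ of the next result is Theorem~\ref{T:FMR}.

\begin{theorem}\label{T:stable}
Let $t\ge1$, and let $H_1,\dots,H_m$ be subspaces of $\RR^d$ such that the sum of any $2t$ or fewer of the $L_j$ is direct. If $Q$ has at most $k<\binom mt$ atoms, then, for every $P$,
\[
d_{TV}(P,Q)\le\frac{t}{1-k/\binom mt}\cdot\frac1m\sum_{j=1}^m\eps_j .
\]
\end{theorem}

The proof adapts the counting behind the Hamming bound for codes.

\begin{proof}
Assume that $D:=d_{TV}(P,Q)>0$, and put $\lambda_\pm:=\nu_\pm/D$. The projections of these probability measures onto $H_j$ are at distance $\eps_j/D$. Couple the projections maximally, and lift by conditioning on them. This gives a coupling $\gamma_j$ of $X\sim\lambda_+$ and $Y\sim\lambda_-$ under which $X-Y\notin L_j$ with probability $\eps_j/D$. Also $X\ne Y$ almost surely, since $Y\in B$ and $X\notin B$.

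Let $Z$ have law $\lambda_+$ if $t$ is odd, and $\lambda_-$ if $t$ is even. For each set $J=\{j_1<\dots<j_t\}$ of indices, run a Markov chain $Z=Z_0^J,Z_1^J,\dots,Z_t^J$ whose laws alternate between $\lambda_+$ and $\lambda_-$, the $i$-th consecutive pair being coupled by $\gamma_{j_i}$. Then $Z_t^J\in B$ almost surely. Call $J$ \emph{good} if $Z_i^J-Z_{i-1}^J\in L_{j_i}\setminus\{0\}$ for all $i$. This has probability at least $1-\sum_{j\in J}\eps_j/D$.

All the chains start at the same point. If two different good sets $J,J'$ had the same endpoint, we would obtain a nontrivial relation among the at most $2t$ spaces $L_j$ with $j\in J\cup J'$. So there are at most $k$ good sets. Taking expectations,
\[
k\ge\binom mt\Bigl(1-\frac t{mD}\sum_j\eps_j\Bigr),
\]
which rearranges to the stated inequality.
\end{proof}

\section{Uniqueness without stability}\label{S:unstable}

Let $C_d(m,k)\in[1,\infty]$ be the least constant such that
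\[
d_{TV}(P,Q)\le C_d(m,k)\cdot\frac1m\sum_{j=1}^m\eps_j
\]
for all $m$ hyperplanes in general position in $\RR^d$, all $Q$ with at most $k$ atoms, and all $P$. It is infinite if uniqueness fails.

In the plane, $C_2(m,k)=m/(m-k)$ for $k<m$, and $C_2(m,k)=\infty$ for $k\ge m$. The upper bound is Theorem~\ref{T:stable}. For the lower bound, use the mirrors of a regular $m$-gon and the measures from the proof of Theorem~\ref{T:extremal}(i), keeping only $\min(k,m)$ equally weighted atoms of $Q$. So in the plane stability lasts as long as uniqueness does. This is the only dimension in which that happens. Put
\[
b_3:=1,\qquad b_d:=d-2+\frac1{d-1}\quad(d\ge4),
\]
and note that $b_d<d-1$.

\begin{theorem}\label{T:main}
Fix $d\ge3$ and $\alpha>0$, and let $k=\lfloor m^\alpha\rfloor$. The following hold for all large $m$.
\begin{enumerate}[\upshape(i)]
\item If $\alpha<\lfloor d/2\rfloor$, then $C_d(m,k)\le\lfloor d/2\rfloor+o(1)$.
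\item If $\alpha<d-1$, then $C_d(m,k)\le m^{k+1}<\infty$.
\item If $\alpha>b_d$, then $C_d(m,k)\ge2^{m^c}$, where $c=c(d,\alpha)>0$. More precisely, there are $m$ hyperplanes in general position, and measures $P,Q$ on $\ZZ^d$ with disjoint supports of at most $k$ points each, such that $\eps_j\le2^{-m^c}$ for every $j$.
\item If $\alpha>2d-1$, then $C_d(m,k)=\infty$.
\end{enumerate}
In particular, $C_3(m,k)\to1$ if $\alpha<1$, whereas for $1<\alpha<2$ it is finite but at least $2^{m^c}$.
\end{theorem}

The examples in (iii) are built in a lattice of high rank, where many short vectors can be in general position, and are then mapped into $\RR^d$. The next lemma does this for any given set of vectors.

\begin{lemma}\label{L:transfer}
Let $\rho,N,q\ge1$ and $m\ge d$ be integers. Let $s_1,\dots,s_m\in\{0,\dots,N\}^\rho$ be such that any $d$ of the vectors $(s_j,1)\in\RR^{\rho+1}$ are linearly independent. Then there are $m$ hyperplanes in general position in $\RR^d$, and probability measures $P,Q$ on $\ZZ^d$ with disjoint supports of at most $q(2\rho Nq)^\rho$ points each, such that $\eps_j\le2^{-q}$ for every $j$.
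\end{lemma}

\begin{proof}
Write $\|\cdot\|$ for the $\ell^1$-norm of a signed measure on a lattice, so that $d_{TV}$ is half the norm of the difference. Let $U$ be uniform on $\{0,\dots,2\rho N-1\}^\rho$. Translating by one unit along an axis changes $U$ by $1/(\rho N)$ in norm. Hence
\begin{equation}\label{E:folner}
\|U-\delta_{-s_j}*U\|\le1\qquad(1\le j\le m).
\end{equation}
The convolution power $M:=U^{*q}$ has at most $(2\rho Nq)^\rho$ atoms. On $\ZZ^\rho\times\{0,\dots,q\}$, define
\[
P':=2^{1-q}\sum_{i\text{ even}}\binom qi\,M\otimes\delta_i,
\qquad
Q':=2^{1-q}\sum_{i\text{ odd}}\binom qi\,M\otimes\delta_i .
\]
These are probability measures with disjoint supports of the required size. The image of $P'-Q'$ under $\phi_j(y,i):=y-is_j$ is
\[
2^{1-q}\sum_{i=0}^q(-1)^i\binom qi\,\delta_{-is_j}*M
=2^{1-q}\,(U-\delta_{-s_j}*U)^{*q}.
\]
By \eqref{E:folner}, its norm is at most $2^{1-q}$. So the images of $P'$ and $Q'$ under $\phi_j$ are within $2^{-q}$ in total variation.

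Choose a linear map $T:\RR^{\rho+1}\to\RR^d$ that is injective on the union of the two supports, and such that any $d$ of the vectors $v_j:=T(s_j,1)$ are linearly independent. These conditions ask that finitely many nonzero polynomials in the entries of $T$ should not vanish, so they can be met with integer entries. Let $P,Q$ be the images of $P',Q'$ under $T$, and let $H_j:=v_j^\perp$. Since
\[
T(y,i)=T(\phi_j(y,i),0)+iv_j,
\]
the projection of $T(y,i)$ onto $H_j$ is a function of $\phi_j(y,i)$. Taking images cannot increase $d_{TV}$, so $\eps_j\le2^{-q}$.
\end{proof}

For $d=3$ we take the $s_j$ on a sphere. This is Behrend's idea \cite{Be}, and the case $q=1$ of the resulting configuration resembles the graphs of Ruzsa and Szemer\'edi \cite{RS}. For $d\ge4$ we use the following result of Yekhanin and Dumer \cite[Theorem~5]{YD}. It is stated here in terms of the columns of their parity-check matrix for distance $d+1$, one row of which consists of ones.

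\begin{theorem}\label{T:YD}
Let $d\ge4$, let $h>(d-2)!$ and $p>d$ be primes, and let $\rho=(d-2)h+\lceil h/(d-1)\rceil$. Then there are $p^h$ points $s\in\FF_p^\rho$ such that any $d$ of the vectors $(s,1)$ are linearly independent over $\FF_p$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{T:main}]
Part (i) is Theorem~\ref{T:stable} with $t=\lfloor d/2\rfloor$. Part (ii) follows from Theorem~\ref{T:regions} and \eqref{E:schlafli}.

For (iii), we first find $\rho$ and $\beta<\alpha$, independent of $m$, such that the hypothesis of Lemma~\ref{L:transfer} can be met with $N^\rho=O(m^\beta)$.

Let $d=3$. Choose $\rho\ge3$ with $\beta:=\rho/(\rho-2)<\alpha$, and put $N:=\lceil(\rho m)^{1/(\rho-2)}\rceil$. The function $|s|^2$ takes at most $\rho N^2+1$ values on $\{0,\dots,N\}^\rho$. So some sphere contains at least
\[
\frac{(N+1)^\rho}{\rho N^2+1}\ge\frac{N^{\rho-2}}\rho\ge m
\]
of these points. No three points of a sphere are collinear, so any three of the corresponding vectors $(s,1)$ are independent.

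Let $d\ge4$. In Theorem~\ref{T:YD}, the ratio $\rho/h$ tends to $b_d$ as $h\to\infty$. Fix $h$ with $\beta:=\rho/h<\alpha$. By Bertrand's postulate, there is a prime $p$ with $m^{1/h}\le p\le4m^{1/h}$. Take $m$ of the points given by the theorem, represent their coordinates in $\{0,\dots,p-1\}$, and put $N:=p$. A minor that is nonzero modulo $p$ is nonzero, so independence holds over $\RR$.

In both cases, apply Lemma~\ref{L:transfer} with
\[
q:=\lceil m^c\rceil,\qquad c:=\frac{\alpha-\beta}{2(\rho+1)} .
\]
The supports have $O(q^{\rho+1}m^\beta)=O(m^{(\alpha+\beta)/2})$ points, which is at most $k$ for large $m$. As $d_{TV}(P,Q)=1$, this proves (iii).

For (iv) we use the standard product construction. Take a prime $p\in[m,2m]$. Let $v_j$ be the vector $(1,j,\dots,j^{d-1})$ with its entries reduced into $\{0,\dots,p-1\}$. By Vandermonde's determinant modulo $p$, the hyperplanes $v_1^\perp,\dots,v_m^\perp$ are in general position. The convolution of the measures $\delta_0-\delta_{v_j}$ has mass $1$ at the origin, has at most $(m+1)(2m^2)^{d-1}$ atoms, and projects to zero on each hyperplane. Its normalized positive and negative parts show that uniqueness fails.
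\end{proof}

\begin{remark}
For $d=3$ we may let $\rho$ grow with $m$. Take $\rho=\lceil\sqrt{\log m/\log\log m}\,\rceil$ and $q=\lceil\log^2m\rceil$ in the same construction. It follows that $C_3(m,k)$ exceeds every power of $m$ already for
\[
k=m\exp\bigl(O(\sqrt{\log m\log\log m})\bigr).
\]
\end{remark}

\section{Testing based on projections}\label{S:test}

Suppose that $Q$ is known and has at most $k$ atoms, and that $H_1,\dots,H_m$ are hyperplanes in general position. For each $j$ we observe $n$ draws from $P_{H_j}$, all $nm$ observations being independent. We wish to test $P=Q$ against $d_{TV}(P,Q)\ge\eta$, where $0<\eta\le1$.

\begin{proposition}\label{P:test}
\begin{enumerate}[\upshape(i)]
\item If $C:=C_d(m,k)$ is finite, then there is a test both of whose error probabilities are at most $m2^{k+1}\exp(-n\eta^2/(2C^2))$.
\item For the hyperplanes and the measure $Q$ of Theorem~\ref{T:main}(iii), the two worst-case error probabilities of any test add up to at least $1-nm2^{-m^c}$.
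\end{enumerate}
\end{proposition}

\begin{proof}
The distance $\eps_j$ is the maximum of $Q_{H_j}(A)-P_{H_j}(A)$ over the at most $2^k$ subsets $A$ of the support of $Q_{H_j}$. Estimate each $P_{H_j}(A)$ by its empirical frequency. By Hoeffding's inequality, all these estimates have error less than $\eta/(2C)$, outside an event whose probability is at most the bound in (i). Reject if some estimated difference is at least $\eta/(2C)$. Under the null hypothesis all the true differences vanish, and under the alternative one of them is at least $\eta/C$. This proves (i).

For (ii), take the alternative $P$ from Theorem~\ref{T:main}(iii). The laws of the data under $P$ and under $Q$ are within $n\sum_j\eps_j\le nm2^{-m^c}$ in total variation.
\end{proof}

Thus in $\RR^3$, with $\eta$ fixed, $n=O(k+\log m)$ draws per projection are enough when $k\le m/2$. When $k=\lfloor m^\alpha\rfloor$ with $1<\alpha<2$, a consistent test still exists for every choice of planes in general position, but it may need superpolynomially many draws.

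\section{Conclusions}

For hyperplanes in general position, uniqueness and stability in Heppes' theorem have the same threshold in the plane, and different exponents in every higher dimension. The stability exponent is exactly $1$ in $\RR^3$.

We have not determined the stability exponent for $d\ge4$. It lies between $\lfloor d/2\rfloor$ and $d-2+1/(d-1)$. Lemma~\ref{L:transfer} ties it to the problem of finding large subsets of a grid with no $d$ points on a $(d-2)$-dimensional flat. Yekhanin \cite{Ye} has recently improved on \cite{YD} using nonlinear codes, but our construction requires linear independence. Likewise, for $d\ge3$ we know only that the worst-case uniqueness exponent lies between $d-1$ and $2d-1$.

Two further questions seem natural. One is to classify the extremal arrangements that are not simplicial; Theorem~\ref{T:extremal}(i) gives examples for all $d\ge3$. The other is whether uniqueness for the order of $m^{s-1}$ atoms holds for subspaces of arbitrary dimension, when any $s$ of their orthogonal complements are independent.

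\end{document}
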